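# Proper learning of functions of k terms needs doubly exponential time, even under the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Summary:** A function of $k$ terms has the form $g(t_1,\dots,t_k)$, where $g$ is any Boolean function and each $t_i$ is a conjunction of literals over $n$ variables. Sakai, Takimoto and Maruoka learn this class properly under $p$-smooth distributions, with a running time in which $n$ has the exponent $2^{k+4}k^3$. For improper learning the exponent $O(k)$ suffices. We ask whether the doubly exponential dependence on $k$ is necessary, and show that it is, with the same base 2. Under the randomized Exponential Time Hypothesis, there is a constant $\gamma>0$ such that no proper learner runs in time $(n/\varepsilon p)^{\gamma 2^k/k^9}$. Even under the uniform distribution, time $n^{2^{(1-\eta)k}}\varepsilon^{-o(k)}$ is impossible for every fixed $\eta>0$. Both bounds hold for monotone targets and for learners with membership queries. The reduction also shows that deciding whether a matrix has Boolean rank at most $k$ takes time $2^{\Omega(2^k/k^8)}$, against the known upper bound $2^{O(k2^k)}$.

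## 1 Introduction

In Valiant's PAC model [13], the cost of learning can depend heavily on the form required of the hypothesis. The standard example is $k$-term DNF, which is easy to learn for constant $k$ but NP-hard to learn properly, that is, by $k$-term DNF [9]. This paper concerns the larger class $\mathcal F_{k\text{-term}}$, in which the OR is replaced by an arbitrary function of $k$ variables.

Blum and Singh [3] learned $\mathcal F_{k\text{-term}}$ under every distribution by DNF with $O(n^{k+1})$ terms. With membership queries, improper learning takes time polynomial in $n$ and $2^k$ [1]. Distribution free proper learning is NP-hard for every constant $k\ge2$, by a result of Ghoshal and Saket [6]. Sakai, Takimoto and Maruoka [11] showed that $p$-smooth distributions permit proper learning in time $O((n^{2^{k+4}k^3}/\varepsilon p^{k+1})\ln(n/\delta))$. The factor $2^k$ in the exponent comes from an exhaustive search at the end of their algorithm, and one might expect a better search to remove it.

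In this paper we show that no proper learner avoids a doubly exponential cost. Among bounds $(n/\varepsilon p)^{E(k)}$ that hold for all $n$, the best exponent is $2^k$ up to a polynomial factor in $k$ (Theorem 1). Under the uniform distribution, an exponent $2^{k-O(\sqrt k)}$ is still needed by every learner that is polynomial in $1/\varepsilon$ (Theorem 2). These statements concern the joint dependence on $n$ and $k$. They do not exclude a running time such as $2^{k2^k}(n/\varepsilon p)^{O(k)}$.

The closest earlier results are on covering problems. Cygan, Pilipczuk and Pilipczuk [5] excluded time $2^{2^{o(k)}}$ for edge clique cover. Chandran, Issac and Karrenbauer [4] did the same for biclique cover, or equivalently Boolean rank. They encode a formula of size $N$ with $k=O(\log N)$ sets, and we borrow their idea of covering the uninteresting entries by a few forced sets.

Our theorems need two further properties. To obtain the base 2, we need $k=(1+o(1))\log N$. To treat the uniform distribution, we need a target with far fewer than $N$ variables, so that its whole truth table is small compared with $2^N$. For the first we route the formula through a permutation network, as is done in constructions of checkable proofs [10]. For the second we let one variable of the target carry many variables of the formula, as in lower bounds for constraint satisfaction over large domains [12]. The passage from consistency to learning follows [9].

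## 2 Preliminaries

Let $\Sigma=\{0,1\}$. Logarithms are to base 2. A term is a conjunction of literals, and it is monotone if no literal is negated. A member $g(t_1,\dots,t_k)$ of $\mathcal F_{k\text{-term}}$ is represented by its $k$ terms and the truth table of $g$.

**Definition 1** ([11]) *A distribution $D$ on $\Sigma^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one component. For a nonconstant $f$, let $D^+$ and $D^-$ be $D$ conditioned on $f=1$ and on $f=0$. A function $h$ $\varepsilon$-approximates $f$ if $D^+(h=0)<\varepsilon$ and $D^-(h=1)<\varepsilon$.*

**Definition 2** *A proper learner for a class of distributions receives $n,k,\varepsilon$ and $p$. It may draw examples from $D^+$ and $D^-$, and may ask for the value of $f$ at any vector. For every nonconstant $f\in\mathcal F_{k\text{-term}}$ and every $p$-smooth $D$ in the class, it must output, with probability at least $2/3$, a member of $\mathcal F_{k\text{-term}}$ that $\varepsilon$-approximates $f$.*

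A time bound for a learner is required to hold for all sufficiently large $k$ and all $n\ge2$, $\varepsilon$ and $p$. The algorithm of [11] builds $n^{O(k^2)}$ candidate terms and then tests $2^{2^k}n^{O(k^32^k)}$ hypotheses. It therefore runs in time $(n/\varepsilon p)^{O(k^32^k)}$ in this sense.

A *sparse formula of size $N$* is a CNF with at most $N$ variables and at most $N$ clauses, in which each clause has one, two or three literals on distinct variables, and each variable occurs in at most three clauses.

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{cN})$. Randomized ETH says the same of algorithms with bounded error. Apply the sparsification lemma [7], and replace each frequent variable by copies joined in a cycle of implications. The hypotheses then give a rational $c_0>0$ such that satisfiability of sparse formulas of size $N$ cannot be decided in time $O(2^{c_0N})$ by an algorithm of the corresponding kind.

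A *basis* of a family $\mathcal R$ of sets is a family $\mathcal B$ such that every member of $\mathcal R$ is a union of members of $\mathcal B$. The least size of a basis is the Boolean rank of the incidence matrix of $\mathcal R$.

We also use König's theorem: the edges of a bipartite multigraph of maximum degree at most $s$ can be properly colored with $s$ colors in polynomial time.

## 3 Reduction algorithm

Fix a sparse formula $\varphi$ of size $N$ and integers $1\le\sigma,b\le N$. We construct a monotone function $f$ that is a function of $k$ terms exactly when $\varphi$ is satisfiable.

First we rewrite $\varphi$ as a system of constraints on registers of $s=3\sigma$ bits. Each register then becomes a single variable of $f$, and its contents are recorded by the set of terms in which that variable occurs. Each constraint gives one or two minterms of $f$. Terms that every representation is forced to have account for all variables of such a minterm except one. The remaining variable can be accounted for only if the constraint holds.

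Put $\ell=\max\{1,\lceil\log(N/\sigma)\rceil\}$ and $d=\lceil\ell/b\rceil$, so that $N\le\sigma2^\ell\le2N$. Split $\{1,\dots,\ell\}$ into blocks $J_1,\dots,J_d$ of size at most $b$. Put $J_{2d+1-j}=J_j$ for $1\le j\le d$, and $J_0=J_{2d+1}=\emptyset$. The set of *registers* is

$$X=\Sigma^\ell\times\{0,1,\dots,2d\}.$$

Register $(x,j)$ has *address* $x$ and *level* $j$. Registers $(x,j-1)$ and $(x',j)$ are *neighbors* if $x$ and $x'$ agree outside $J_j$. The following routing property is classical [2].

**Proposition 1** *Every permutation $\pi$ of $\Sigma^\ell$ can be written as $\pi_{2d}\circ\dots\circ\pi_1$, where $\pi_j$ is a permutation that changes only components in $J_j$. The factors can be found in time polynomial in $2^\ell$.*

**Proof:** For $d=1$, take $\pi$ and the identity. Otherwise, call the part of an address outside $J_1$ its tail. Form a bipartite multigraph with one edge for each address $x$, joining the tail of $x$ to the tail of $\pi(x)$. It is regular of degree $2^{|J_1|}$, so its edges can be properly colored by the elements of $\Sigma^{J_1}$.

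Now replace the first block of $x$ by the color of its edge, then replace the tail by that of $\pi(x)$, and finally replace the first block by that of $\pi(x)$. Each step is a permutation. For each color the middle step permutes the tails, and we decompose it by induction. □

The *signature* of $(x,j)$ is the binary string that lists, in fields of fixed length, the level $j$, the number of ones in $x$, and the restrictions of $x$ to $J_j$ and to $J_{j+1}$. The two restrictions are padded to $b$ bits each. The length $e$ of a signature satisfies $2b\le e\le 2b+2\log\ell+3$.

We define $m=\ell+4e$ subsets $B_1,\dots,B_m$ of $X$, called *masks*:

- for each address position, the set of registers whose address has a 1 there;
- for each parity, signature position and bit value, the set of registers whose level has that parity and whose signature has that value in that position.

**Proposition 2** *If $Z$ consists of one register or of two neighbors, then $X-Z$ is the union of the masks disjoint from $Z$.*

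**Proof:** Let $w\in X-Z$ have address $x'$. We find a mask that contains $w$ and misses $Z$. If no level in $Z$ has the parity of the level of $w$, any mask of the second kind containing $w$ will do. Otherwise exactly one member $u=(x,j)$ of $Z$ has that parity. If the signatures of $u$ and $w$ differ, a position where they differ gives the mask.

Suppose the signatures are equal. Then $w$ has level $j$, and $x,x'$ are distinct, have equally many ones, and agree on $J_j\cup J_{j+1}$. Hence $x'_i=1$ and $x_i=0$ for some $i\notin J_j\cup J_{j+1}$. Every neighbor of $u$ also has 0 in position $i$, so the mask of address position $i$ misses $Z$. □

We next place $\varphi$ in the registers. Assign its variables to registers of level 0 and its clauses to registers of level $2d$, at most $\sigma$ to each register. Regard each occurrence of a variable in a clause as an edge between their registers. The degrees are at most $s$, so we can properly color the occurrences with $1,\dots,s$.

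Extend each color class to a permutation of the addresses and apply Proposition 1. Every occurrence receives a path $u_0,\dots,u_{2d}$ of successive neighbors, leading from the register of its variable to that of its clause. Paths of the same color are disjoint.

Introduce an unknown bit $\xi(u,c)$ whenever $u$ lies on a path of color $c$, and impose the following constraints.

1. For consecutive registers $u,u'$ on a path of color $c$, impose the *link* $\xi(u,c)\ne\xi(u',c)$.
2. For each ordered pair of distinct occurrences of one variable, impose $\neg\xi(u,c)\vee\xi(u,c')$. Here $u$ is the register of the variable, and $c,c'$ are the colors of the occurrences.
3. Impose each clause of $\varphi$ with each variable replaced by $\xi(u,c)$. Here $u$ is the register of the clause, and $c$ is the color of the occurrence.

**Lemma 1** *The constraints have a solution if and only if $\varphi$ is satisfiable.*

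**Proof:** Each unknown belongs to exactly one path, and each path has an even number of links. Thus the links of a path can be satisfied exactly when its two end bits are equal. Constraints 2 give all occurrences of a variable the same value, and constraints 3 say that these values satisfy $\varphi$. □

Let $\Lambda=\{1,\dots,s\}\times\Sigma$. We record the constraints as triples $(u,Z,L)$, called *demands*.

- A constraint of kind 2 or 3 says that $\xi(u,c)=\beta$ for some $(c,\beta)$ in a nonempty set $L\subseteq\Lambda$. It gives the *clause demand* $(u,\{u\},L)$.
- A link of color $c$ between $u$ and $u'$ gives the two *link demands* $(u,\{u,u'\},\{c\}\times\Sigma)$ and $(u',\{u,u'\},\{c\}\times\Sigma)$.

The set $L$ of a clause demand never contains both $(c,0)$ and $(c,1)$. Distinct clause demands at one register have incomparable sets $L$, because these are distinct pairs at level 0 and are disjoint at level $2d$.

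Let $I=\{0,1,\dots,m\}\cup\Lambda$. Introduce new elements, called *markers*: $z_i$ for $i\in I$, $q_\lambda$ for $\lambda\in\Lambda$, and $y_1,y_2,y_3$. We define $k$ to be their number,

$$k=m+4s+4.$$

Put $B_0=X$, put $B_\lambda=\{q_\lambda\}$ for $\lambda\in\Lambda$, and put $F_i=B_i\cup\{z_i\}$ for all $i\in I$. The family $\mathcal R$ consists of the following sets, called *rows*:

- (a) $\{y_1,y_2\}$, $\{y_1,y_3\}$ and $\{y_2,y_3\}$;
- (b) $F_i\cup\{y_1\}$ for $i\in I$;
- (c) $F_0\cup\{q_\lambda\}$ for $\lambda\in\Lambda$;
- (d) for each demand $(u,Z,L)$, the set

$$R(u,Z,L)=\{u\}\ \cup\bigcup_{\substack{1\le i\le m\\ B_i\cap Z=\emptyset}}F_i\ \cup\ \bigcup_{\lambda\in L}F_\lambda .$$

By Proposition 2, the registers in $R(u,Z,L)$ are exactly those of $(X-Z)\cup\{u\}$.

**Lemma 2** *No row is contained in another row.*

**Proof:** Only rows (a) contain two of $y_1,y_2,y_3$. The row $F_i\cup\{y_1\}$ is the only one containing both $z_i$ and $y_1$. The row $F_0\cup\{q_\lambda\}$ is the only one containing both $z_0$ and $q_\lambda$. Rows (d), and no others, contain both a register and a marker $z_\lambda$ with $\lambda\in\Lambda$.

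It remains to consider $R(u,Z,L)\subseteq R(u',Z',L')$. The markers $z_\lambda$ give $L\subseteq L'$. The markers of the masks give $Z'\subseteq Z$, by Proposition 2. If the first demand is a clause demand, then the second is a clause demand at the same register, and so $L=L'$. If the first is a link demand, then $L\subseteq L'$ makes the second a link demand of the same color. Then $Z=Z'$, and $u\in R(u',Z',L')$ forces $u=u'$. □

Take one Boolean variable for each register and $k+1$ variables, called *copies*, for each marker. For a set $S$ of registers and markers, let $\tau_S$ be the conjunction of all their variables. Let $a_S$ be the vector in which exactly these variables are 1. The target is

$$f=\bigvee_{R\in\mathcal R}\tau_R .$$

This formula is constructed in time polynomial in $N$. It has $r=O(dN+k)$ rows and $n$ variables, where

$$n=(2d+1)2^\ell+k(k+1),\qquad 0\le k-(\ell+8b+12\sigma)\le8\log\ell+16. \tag{1}$$

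The *test vectors* are the vectors $a_R$ for $R\in\mathcal R$, together with those obtained from them by changing a single 1 to 0. The function $f$ is 1 on the former and, by Lemma 2, is 0 on the latter.

**Lemma 3** *If $\varphi$ is satisfiable, then $\mathcal R$ has a basis of size $k$. If $\mathcal R$ has a basis of size at most $k$, then $f$ is a monotone function of $k$ monotone terms.*

**Proof:** Take a solution $\xi$ of the constraints. For $\lambda=(c,\beta)$, put

$$S_\lambda=\{q_\lambda\}\cup\{u\in X\mid \xi(u,c)\text{ is defined and equals }\beta\}.$$

Consider the $k$ sets $F_i$, $S_\lambda$, $\{y_1\}$, $\{y_2\}$, $\{y_3\}$. Rows (a) and (b) are unions of these, and a row (c) equals $F_0\cup S_\lambda$.

For a demand $(u,Z,L)$, the corresponding constraint gives $\lambda\in L$ with $S_\lambda\cap Z=\{u\}$. Since $q_\lambda\in F_\lambda$, we have $u\in S_\lambda\subseteq R(u,Z,L)$. The rest of this row is a union of sets $F_i$ by definition.

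For the second statement, each $\tau_R$ is a conjunction of terms $\tau_S$ with $S$ in the basis. □

The converse has to allow for negated literals and an arbitrary outer function.

**Lemma 4** *If some $h\in\mathcal F_{k\text{-term}}$ agrees with $f$ on all test vectors, then $\varphi$ is satisfiable.*

**Proof:** For a term $t$ of $h$, let $P(t)$ be the set of registers and markers having a variable that occurs unnegated in $t$. We first prove the following.

$(*)$ For every row $R$ and marker $z\in R$, some term $t$ of $h$ satisfies $t(a_R)=1$ and $z\in P(t)\subseteq R$.

Changing a copy of $z$ to 0 in $a_R$ changes $h$, and hence changes some term. If that term changes from 0 to 1, then the negation of this copy is its only literal falsified by $a_R$. A term can behave in this way for at most one copy. There are $k+1$ copies and $k$ terms, so for some copy a term changes from 1 to 0. This term satisfies $(*)$.

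Applying $(*)$ to rows (b) and (c), we obtain terms $t_i$ for $i\in I$ and $t'_\lambda$ for $\lambda\in\Lambda$ with

$$z_i\in P(t_i)\subseteq F_i\cup\{y_1\},\qquad q_\lambda\in P(t'_\lambda)\subseteq F_0\cup\{q_\lambda\}. \tag{2}$$

The term $t'_\lambda$ is true at a vector in which all register variables are 1, so it contains no negated register variable.

The terms in (2) are distinct. Indeed, for $i\ne0$ the marker $z_i$ separates $t_i$ from all the others, and $q_\lambda$ separates $t'_\lambda$ from $t_0$ and from every other $t'_\mu$.

By $(*)$, each row (a) is a union of nonempty sets $P(t)\subseteq\{y_1,y_2,y_3\}$. Two sets cannot produce three pairwise incomparable unions, so there are at least three such terms. None of them occurs in (2). We have now found $|I|+|\Lambda|+3=k$ terms, and so $h$ has no others. In particular, for $i\neq0$, the term $t_i$ is the only one with $z_i\in P(t)$.

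Let $R=R(u,Z,L)$. Some term $t$ changes its value when the variable of $u$ is changed to 0 in $a_R$. It is true at one of the two vectors, so $P(t)\subseteq R$. Since $R$ contains none of $y_1,y_2,y_3$, the term $t$ occurs in (2).

Suppose $t=t_i$. Then $z_i\in R$, so $i\ne0$ and $u\notin F_i$. By $(*)$ and the uniqueness just noted, $t_i(a_R)=1$. As $u\notin P(t_i)$, the term stays true after the change, which is a contradiction.

Hence $t=t'_\lambda$, and $q_\lambda\in R$ gives $\lambda\in L$. The variable of $u$ occurs in $t'_\lambda$, necessarily unnegated. We conclude that for every demand $(u,Z,L)$,

$$P(t'_\lambda)\cap Z=\{u\}\quad\text{for some }\lambda\in L. \tag{3}$$

Apply (3) to both demands of a link of color $c$ between $u$ and $u'$. One of $P(t'_{(c,0)})$ and $P(t'_{(c,1)})$ contains $u$ but not $u'$, and the other contains $u'$ but not $u$. Every unknown occurs in a link, so we may define $\xi(u,c)$ as the unique $\beta$ with $u\in P(t'_{(c,\beta)})$. This assignment satisfies the links, and by (3) it satisfies the remaining constraints. Lemma 1 completes the proof. □

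We use two settings of the distribution and the accuracy.

- In the *smooth setting*, $D$ chooses a row $R$ uniformly and flips each component of $a_R$ independently with probability $1/n$. We put $p=1/n$ and $\varepsilon=1/(3nr)$.
- In the *uniform setting*, $D$ is uniform, $p=1$ and $\varepsilon=2^{-n}$.

Figure 1 turns a proper learner $A$ into an algorithm for satisfiability.

```
Algorithm SOLVE(φ, σ, b, setting):
begin
  construct k, n and f from φ, σ and b;
  choose D, p and ε according to the setting;
  run A(n, k, ε, p) for at most ε·2^(c₀N/2) steps,
      answering queries from the formula for f and
      producing examples by rejection sampling from D;
  if A outputs a function of k terms that agrees
      with f on all test vectors
    then accept
    else reject
end.
```

Figure 1: Algorithm SOLVE

## 4 Correctness

The next lemma reduces both theorems to a choice of $\sigma$ and $b$.

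**Lemma 5** *Fix one of the two settings, and let $\sigma$ and $b$ be computable from $N$ in time polynomial in $N$. Suppose that, for all large $N$, a proper learner $A$ for that setting takes at most $\varepsilon2^{c_0N/2}$ steps on the instances arising from satisfiable formulas. Then randomized ETH is false.*

**Proof:** In the smooth setting, $D$ is a mixture of product distributions. In each of them, changing one component multiplies the probability by $(n-1)^{\pm1}$, so $D$ is $p$-smooth. Every test vector has probability at least

$$\frac1r\cdot\frac1n\Bigl(1-\frac1n\Bigr)^{n-1}\ge\varepsilon.$$

In the uniform setting every test vector has probability exactly $\varepsilon$.

Conditioning on its label can only increase the probability of a vector. An $\varepsilon$-approximation of $f$ therefore agrees with $f$ on all test vectors. By Lemma 3, SOLVE accepts a satisfiable formula with probability at least $2/3$. By Lemma 4, it never accepts an unsatisfiable one.

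Both labels occur among the test vectors, so one example costs at most $1/\varepsilon$ draws from $D$ on average. The expected running time is thus $2^{c_0N/2}N^{O(1)}$. Stop the algorithm after six times this bound, and run it twice. This decides satisfiability with error at most $1/4$ in time $O(2^{c_0N})$. □

By Lemma 3, both theorems below remain true if the learner has to succeed only on monotone functions of $k$ monotone terms.

**Theorem 1** *Assume randomized ETH. There is a constant $\gamma>0$ such that no proper learner for $\mathcal F_{k\text{-term}}$ under smooth distributions runs in time*

$$(n/\varepsilon p)^{\gamma2^k/k^9}.$$

**Proof:** Use the smooth setting with $\sigma=b=1$. By (1), $\ell\le k\le\ell+8\log\ell+36$, and hence

$$2^k/k^8\le2^{\ell+36}=O(N). \tag{4}$$

The numbers $n$, $1/\varepsilon$ and $1/p$ are polynomial in $N$, so $\log(n/\varepsilon p)=O(k)$. The stated time is therefore $2^{O(\gamma N)}$, with an absolute constant in the exponent. For small $\gamma$, Lemma 5 applies. □

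**Theorem 2** *Assume randomized ETH, and consider proper learners for $\mathcal F_{k\text{-term}}$ under the uniform distribution.*

*(i) For every $a\ge1$ there is a constant $C$ such that no learner runs in time $n^{2^{k-C\sqrt k}}\,\varepsilon^{-a}$.*

*(ii) For every $0<\eta<1$ there is a constant $\gamma>0$ such that no learner runs in time $n^{2^{(1-\eta)k}}\,\varepsilon^{-\gamma k}$.*

**Proof:** Write $\nu=\log N$. Use the uniform setting with $b=\sigma$, where $\log\nu\le\sigma\le\nu$. For large $N$ we have $\nu-\log\sigma\le\ell\le\nu$ and $2d+1\le5\nu/\sigma$. So (1) gives

$$\nu\le k\le\nu+29\sigma,\qquad n\le 11N\nu/\sigma^2,\qquad\log n\le2\nu.$$

Suppose the learner takes at most $n^E\varepsilon^{-a'}$ steps, where $E\le2^{k-31\sigma}$. Then $E\le N2^{-2\sigma}\le N/\nu^2$, and so $n^E=2^{o(N)}$. Since $\varepsilon=2^{-n}$, Lemma 5 applies provided that, for all large $N$,

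$$11(a'+1)\nu/\sigma^2\le c_0/4. \tag{5}$$

For (i), take $a'=a$ and $\sigma=\lceil\alpha\sqrt\nu\rceil$, where $\alpha$ is a positive integer with $\alpha^2\ge44(a+1)/c_0$. Then (5) holds. With $C=62\alpha$ we have $C\sqrt k\ge31\sigma$, which is the required bound on $E$.

For (ii), we may decrease $\eta$ to make it rational. Take $a'=\gamma k$ and $\sigma=\lfloor\eta\nu/31\rfloor$. Then $\eta k\ge31\sigma$, which is the required bound on $E$. For large $N$ we also have $k\le2\nu$ and $\sigma\ge\eta\nu/32$. The left side of (5) is then at most $11\cdot32^2(2\gamma+1/\nu)/\eta^2$, and (5) holds when $\gamma$ is small enough. □

On the instances used in (ii), the exponent of $1/\varepsilon$ has the right order. There $\varepsilon=2^{-n}$, and one can read the truth table and try all $k$-tuples of terms in time $\varepsilon^{-O(k)}$.

Finally, the construction of $\mathcal R$ is deterministic, and it gives two consequences outside learning. The quantity in (ii) below is the non-adaptive AND decision tree complexity studied in [8].

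**Corollary 1** *Assume ETH.*

*(i) No algorithm decides whether a matrix with $M$ entries has Boolean rank at most $k$ in time $2^{o(2^k/k^8)}M^{O(1)}$.*

*(ii) Given the truth table of a function of $n$ variables, the least $k$ for which it is a function of $k$ monotone terms can be computed in time $2^{O(n^2)}$, but not in time $2^{o(n^2)}$.*

**Proof:** By Lemmas 3 and 4, $\mathcal R$ has a basis of size at most $k$ exactly when $\varphi$ is satisfiable. Taking $\sigma=b=1$ and using (4) gives (i).

For the upper bound in (ii), $n$ terms always suffice, and we can try all tuples of at most $n$ monotone terms. For the lower bound, take $\sigma=\lceil\sqrt N\rceil$ and $b=\ell$, and give each marker only one copy. Lemma 3 is unaffected. In Lemma 4 the copies served only to find a term that changes from 1 to 0, which is automatic for monotone terms. Thus $f$ is a function of $k$ monotone terms exactly when $\varphi$ is satisfiable. Now $n=3\cdot2^\ell+k=O(\sqrt N)$, so the truth table can be written in time $2^{O(\sqrt N)}$. An algorithm with time $2^{o(n^2)}$ would then decide $\varphi$ in time $2^{o(N)}$. □
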